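# Exact Recovery of Overlapping Block Structures in Binary Matrices with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent itemsets correspond to blocks of 1s in a binary matrix. Sun and Nobel showed that a single $l\times l$ block in an $n\times n$ matrix of 0s can be located approximately from noisy data when $l/\log n\to\infty$. We consider $m$ randomly placed blocks, which may overlap, and ask to recover all of them exactly. We first show that the estimator of Sun and Nobel does this for blocks of logarithmic size, even when they cover a positive fraction of the matrix. We then determine how many blocks any method can recover. If $\psi=l/\log n\to\infty$ and $l\le n^{1/20}$, the answer is $(n/l)^2(\log\psi-\log\log\psi+O(1))$. Finally, for blocks of logarithmic size we find the sharp recovery threshold, for every $m$ up to a constant multiple of $(n/l)^2$.

## 1 Introduction

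Frequent itemset mining [1] looks for groups of items that occur together in many transactions. When the data are recorded as a binary matrix, such a group and its transactions form a submatrix of 1s, or *block*. Noise destroys large blocks, and this has led to error-tolerant criteria such as the approximate frequent itemset (AFI) [12]. Sun and Nobel [13, Theorem 2], [14] proved that the largest square AFI approximately recovers one block against a background of 0s. In transaction data, however, a row or column usually takes part in many patterns, so the background of each block is made up of the others. We study three questions about this situation.

The first is whether the AFI criterion still works. We show that, under explicit conditions, the largest square AFIs are precisely the hidden blocks. There may be of order $n^2/\log^2 n$ of them, far more than there are rows. For one block, the result strengthens the conclusion of [13] from approximate to exact recovery.

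The second question is how many blocks can be recovered by any method. Let $\rho=ml^2/n^2$ be the mean number of blocks covering a cell. We show that the side length needed is of order $(1+\rho)e^{\rho}\log n$. When $l/\log n\to\infty$, this determines the largest recoverable number of blocks asymptotically.

The third question concerns the best constant when $l\sim c\log n$. We find it for all $m$ up to a positive value of $\rho$ that depends on the noise level. It is attained by mining AFIs and then reassessing each row and column on the cells that no other block explains.

### 1.1 Overview

Section 2 describes the model and its local behavior. Section 3 treats recovery by AFIs, and Section 4 treats optimal recovery. Earlier work is discussed alongside the results. The lemmas are proved in the Appendix.

## 2 Random Block Structures with Noise

### 2.1 Statistical Model

Fix $0<p<1/2$. A block is a set $S\times T$, where $S,T\subseteq\{1,\dots,n\}$ each have $l$ elements. Its rows and columns are called its *lines*. Let $\mathcal F=\{C_1,\dots,C_m\}$ be a uniformly random family of $m$ distinct blocks, and let $\mathbf X$ be the indicator matrix of their union. We observe

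$$\mathbf Y=\mathbf X\oplus\mathbf Z,$$

where the entries of $\mathbf Z$ are independent Bernoulli($p$) variables, independent of $\mathcal F$. The goal is to recover $\mathcal F$.

For $m=1$ this is, by symmetry, the model of [13]. For $m>1$ some assumption on the positions is needed, since two disjoint blocks with the same rows are not determined by their union.

Except in Proposition 1 and Corollary 1, we assume that $l\to\infty$, $l\le n^{1/20}$ and $1\le m\le n^2$. Logarithms are natural, and "whp" means with probability tending to one. We write $D(x\|y)$ for the relative entropy of Bernoulli($x$) with respect to Bernoulli($y$), and set

$$\rho=ml^2/n^2,\qquad w=e^{-\rho},\qquad D_0=D(1-p\,\|\,p).$$

Among $m$ independent uniform blocks, the probability that some two share five lines is at most $m^2(2l^2/n)^5=o(1)$. In the proofs we may therefore take the blocks to be independent, and whp *any two share at most four lines*.

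Several results concern the logarithmic regime

$$\frac{l}{\log n}\to c\in(0,\infty),\qquad \frac{\log m}{\log n}\to\gamma\in[0,2],\qquad \rho\to\rho_0<\infty. \tag{1}$$

In this regime let $w_0=e^{-\rho_0}$, and let $q=w_0p+(1-w_0)(1-p)$ be the limiting density of $\mathbf Y$. Note that $q=p$ if $\rho_0=0$, and that $\gamma=2$ if $\rho_0>0$.

**Definition:** The *segments* of a block $S\times T$ are the sets $\{i\}\times T$ and $S\times\{j\}$, for $1\le i,j\le n$. A segment is *inner* if it lies in the block, and *outer* otherwise.

### 2.2 Traces of Blocks in a Window

The entries of $\mathbf X$ are dependent. We isolate the dependence by separating the blocks that meet a submatrix in one cell from those that meet it in several.

**Definition:** A *window* $W$ is a product of a row set and a column set. A *trace* is a nonempty intersection of a block with $W$. An $r\times s$ trace is a *single* if $r=s=1$. Otherwise it is a *fragment*, with *excess* $r+s-2$. Let $\omega$ be the total excess of the fragments.

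A fragment of excess $j$ has at most $(j+2)^2/4\le j(j/4+2)$ cells, and at most $j+1\le2j$ cells in any line. Hence, if no excess exceeds $j$, the fragments cover

$$\text{at most }\omega(j/4+2)\text{ cells of }W,\text{ and at most }2\omega\text{ cells of any line.} \tag{2}$$

We often condition on a bounded number of blocks and study the traces of the remaining $m'=m-O(1)$. The *Poisson model* replaces $m'$ by a Poisson variable with mean $m'$.

**Lemma 1** *Suppose that $\rho\le\log n$ and that $W$ has $O(l)$ lines.*

*(a) An event determined by the traces and the noise has probability at most four times its probability in the Poisson model.*

*(b) In the Poisson model, the numbers of singles at the cells of $W$ are independent Poisson variables with a common mean $\rho'$, where $0\le\rho-\rho'=O((1+\rho)l^2/n)$. They are independent of the fragments. Moreover, $En^{\kappa\omega}=1+o(1)$ for $\kappa=3/4$, and under (1) for every fixed $0<\kappa<1$.*

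*(c) Assume (1) with $\gamma>0$, and let $W$ have at most four rows. Let $V\subseteq U\subseteq W$, with $V=\emptyset$ if $\rho_0=0$. Uniformly in these choices, the probability that the $m'$ blocks cover $V$ and no other cell of $U$ is $(1+o(1))(1-w)^{|V|}w^{|U\setminus V|}$.*

Assume (1), and condition on the fragments in the Poisson model. The entries of $\mathbf Y$ in $W$ are then independent. They have mean $1-p$ on fragments and conditioned blocks, and mean $q+o(1)$ elsewhere. Suppose a set of $N$ cells has at most $h$ cells of the first kind. For fixed $\tau\in(q,1)$, Chernoff's bound gives

$$P(\text{the set has at least }\tau N\text{ ones}\mid\text{fragments})\le \exp\{-N(D(\tau\|q)-o(1))+O(h)\}. \tag{3}$$

## 3 Recovery by Approximate Frequent Itemsets

**Definition [12]:** A submatrix of $\mathbf Y$ is a *$\tau$-AFI* if each of its rows and columns has a fraction at least $\tau$ of ones.

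The estimator $\hat C$ of [13] is a largest square $\tau$-AFI. To recover several blocks, we keep all the maximizers. Neither $l$ nor $m$ is an input.

**Theorem 1** *Assume (1), and let $(1-p+q)/2<\tau<1-p$. If*

$$c\,D(\tau\|1-p)>\gamma\qquad\text{and}\qquad c\,D(\tau\|q)>\max\{2,1+\gamma\},$$

*then whp the largest square $\tau$-AFIs of $\mathbf Y$ are exactly $C_1,\dots,C_m$.*

For a single larger block there is also a finite-sample bound.

**Proposition 1** *Let $m=1$ and $1/2<\tau<1-p$. For all $1\le l\le n$,*

$$P(\hat C\ne C_1)\le 2l\,e^{-lD(\tau\|1-p)}+2n^2(l+1)^2e^{-lD(\tau\|p)}.$$

**Proof:** The first term bounds the probability that $C_1$ is not an AFI. Consider another square of side at least $l$, with $a$ new rows and $b$ new columns, and put $h=\max\{a,b\}\ge1$. It omits at most $a$ rows and $b$ columns of $C_1$, so there are at most $(n(l+1))^{2h}$ such squares for each $h$. Its $h$ parallel new lines show that it is an AFI with probability at most $e^{-hlD(\tau\|p)}$. Now sum the geometric series. If its ratio exceeds $1/2$, the stated bound is trivial. ∎

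Passing to subsequences on which $l/\log n$ has a finite or infinite limit, we obtain the following.

**Corollary 1** *Let $m=1$ and $1/2<\tau<1-p$. If $\liminf l\,D(\tau\|p)/\log n>2$, then $\hat C=C_1$ whp.*

For the same estimator, Theorem 2 of [13] gives overlap at least $(1-\alpha)/(1+\alpha)$ when $l\ge12\alpha^{-1}(\log_b n+2)$. Its consistency statement therefore requires $l/\log n\to\infty$. The base $b$ comes from a binomial tail estimate, which can hold only if $\log b\le D(\tau\|p)$. (The printed value of $b$ needs adjustment for small $p$.) Corollary 1 thus replaces $12/\alpha$ by any constant above $2$, and gives overlap one. By Theorem 2(b) below, the condition becomes optimal among all estimators as $\tau\uparrow1-p$.

The proof of Theorem 1 uses two lemmas. The first rules out AFIs assembled from noise and pieces of different blocks. The second controls individual lines.

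**Lemma 2** *Assume (1). Let $(1-p+q)/2<\tau<1-p$, $c_1D(\tau\|q)>2$ and $\eta>0$. Whp every square $\tau$-AFI of side at least $c_1\log n$ shares all but at most $\eta l$ of its lines with one member of $\mathcal F$.*

**Lemma 3** *Assume (1), and fix $\tau_0,\tau_1\in(q,1-p)$. Call an inner segment doubtful if it has fewer than $\tau_1l$ ones, and an outer segment doubtful if it has at least $\tau_0l$ ones. Condition on a bounded number of blocks, any two of which share at most four lines. For fixed $h_0,h_1$, any $h_1$ distinct inner and $h_0$ distinct outer segments of these blocks are all doubtful with probability at most*

$$n^{-ch_1D(\tau_1\|1-p)-ch_0D(\tau_0\|q)+o(1)}.$$

**Proof of Theorem 1:** The probability that some $C_t$ is not an AFI is at most $2ml\,e^{-lD(\tau\|1-p)}=o(1)$.

Choose $0<\eta<\tau-q$ with $cD(\tau-\eta\|q)>1+\gamma$. There are at most $2nm$ outer segments, so by Lemma 3 whp none has $(\tau-\eta)l$ or more ones.

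Let $W$ be a square AFI of side at least $l$. By Lemma 2 it shares all but at most $\eta l$ lines with some $C_t$. If $W\ne C_t$, then $W$ has a line that is not a line of $C_t$. The corresponding outer segment of $C_t$ has at least $(\tau-\eta)l$ ones, a contradiction. ∎

## 4 Optimal Recovery

Let $P^*$ be the largest probability with which an estimator, given $m$, $l$ and $p$, recovers $\mathcal F$ exactly. Since $\mathcal F$ is uniform, $P^*$ is attained by maximum likelihood. This estimator chooses $m$ blocks whose union is closest to $\mathbf Y$ in Hamming distance, and it does not use $p$.

### 4.1 The Number of Recoverable Blocks

**Theorem 2** *There is a constant $K=K(p)$ such that the following hold.*

*(a) If $l\ge K(1+\rho)e^{\rho}\log n$, then $P^*\to1$.*

*(b) If $lD_0\le(2-\epsilon)\max\{1,\rho e^{\rho}\}\log(n/l)$ for some fixed $\epsilon>0$, then $P^*\to0$.*

The two conditions agree up to a constant factor for every $m$. Solving them for $\rho$ gives the next result.

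**Corollary 2** *Suppose that $\psi=l/\log n\to\infty$. There is a constant $K'=K'(p)$ such that*

$$P^*\to\begin{cases}1&\text{if } m\le (n/l)^2(\log\psi-\log\log\psi-K'),\\ 0&\text{if } m\ge (n/l)^2(\log\psi-\log\log\psi+K').\end{cases}$$

The condition $\psi\to\infty$ is the one under which [13] obtains consistency for one block. At the threshold of Corollary 2, all but a vanishing fraction of the entries of $\mathbf X$ equal 1.

Chen and Xu [6] found recovery limits, up to constant factors, for several clusters or submatrices with disjoint rows and columns. That assumption forces $m\le n/l$. Dadon, Huleihel and Bendory [7] studied disjoint submatrices in Gaussian noise. Overlapping cliques arise in the reconstruction of a random hypergraph from its graph projection, studied without noise in [3] and with noise in [9]. There the cliques have a fixed size.

We prove (a) by showing that different families have well-separated unions. For blocks $C$ and $C'$, let $d(C,C')$ be the number of lines of $C$ that are not lines of $C'$. Let $d(C,\mathcal F)=\min_t d(C,C_t)$. For $a\ge1$, at most $(a+1)(nl)^a\le(2nl)^a$ blocks lie at distance $a$ from a given block.

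**Definition:** A family $\mathcal F$ is *regular* if it satisfies the following two conditions.

(R1) Every block $C$ has at least $wl\,d(C,\mathcal F)/20$ cells that are not covered by $\mathcal F$.

(R2) Every inner segment of a member of $\mathcal F$ has at most $wl/40$ cells that are covered by more than $3\rho+7$ members.

**Lemma 4** *If $wl\ge320\log n$, then $\mathcal F$ is regular whp.*

**Proof of Theorem 2:** (a) It suffices to analyze the estimator that returns the regular family whose union is closest to $\mathbf Y$. By Lemma 4 we may fix a regular $\mathcal F$. Let $\mathcal F'\neq\mathcal F$ be another regular family of $m$ blocks, and put

$$u=\sum_{C\in\mathcal F'}d(C,\mathcal F)\ge1.$$

Take $C\in\mathcal F'$ and let $a=d(C,\mathcal F)$. The cells of $C$ supplied by (R1) lie in the $a$ lines that $C$ does not share with its nearest member of $\mathcal F$. By (R2) for $\mathcal F'$, at least $wla/40$ of these cells are covered by at most $3\rho+7$ members of $\mathcal F'$. Summing over $C$, we find that the two unions differ in at least

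$$H=\frac{wlu}{40(3\rho+7)}$$

cells. By Chernoff's bound, $\mathcal F'$ fits $\mathbf Y$ at least as well as $\mathcal F$ with probability at most $(4p(1-p))^{H/2}$. For $K$ large this is at most $n^{-7u}$.

It remains to count the families with a given $u$. At most $u$ blocks are removed from $\mathcal F$, which gives at most $(m+1)^u$ choices. The distances of the added blocks form a composition of $u$, so these blocks can be chosen in at most $2^u(2mnl)^u$ ways. The product is at most $n^{6u}$. The error probability is therefore at most $\sum_{u\ge1}n^{-u}=o(1)$.

(b) We use the change of measure bound of Verdú and Han [15]. Let $M$ be the number of families, let $Q$ be a positive distribution on matrices, and put $L=\log[P(\mathbf Y\mid\mathcal F)/Q(\mathbf Y)]$. The probability that an estimator succeeds while $L\le t$ is at most $M^{-1}\sum_y e^tQ(y)$. Hence

$$P^*\le P(L>t)+e^t/M.$$

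Here $\log M\ge m\log\big(\binom nl^2/m\big)\ge(2-o(1))\,ml\log(n/l)$. Take $t=(2-\epsilon/2)\,ml\log(n/l)$, so that the second term tends to zero.

If $\rho e^\rho\le1$, let $Q$ have independent Bernoulli($p$) entries. Given $\mathcal F$, the variable $L$ is a sum of at most $ml^2$ independent bounded terms with mean $D_0$. Thus $L\le D_0ml^2+O_P(l\sqrt m)$, which is less than $t$ whp.

If $\rho e^\rho>1$, then $m\ge n^2/(2l^2)$. Let $Q$ have independent Bernoulli($1-p$) entries. Now $L$ has one bounded term with mean $D_0$ for each zero of $\mathbf X$. The number of zeros has mean at most $wn^2$, and variance at most $ml^4$ by the Efron–Stein inequality. Therefore

$$L\le D_0wn^2+O_P(l^2\sqrt m+n)=\frac{D_0ml^2}{\rho e^\rho}+o_P(ml),$$

which is again less than $t$ whp. ∎

### 4.2 The Sharp Threshold for Blocks of Logarithmic Size

Under (1), define

$$B(\theta)=-\log\Big(1-w_0+w_0\big[p^\theta(1-p)^{1-\theta}+p^{1-\theta}(1-p)^\theta\big]\Big),\qquad c_0=\inf_{0<\theta\le1/2}\frac{\theta+\gamma(1-\theta)}{B(\theta)}.$$

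The function $B$ is concave and symmetric about $1/2$, with $B(0)=0$ and $B'(0)=w_0D_0$. In particular, $c_0=(1+\gamma)/(2B(1/2))$ when $\gamma\ge1$, and $c_0=1/D_0$ when $\gamma=0$.

**Theorem 3** *Assume (1).*

*(a) If $c>\max\{c_0,\ 2/D(1-p\|q)\}$, then $P^*\to1$.*

*(b) If $c<\max\{c_0,\ 2/D_0\}$, then $P^*\to0$.*

**Corollary 3** *If $\rho_0=0$, exact recovery has a sharp threshold at $c=\max\{c_0,2/D_0\}$. If $\rho_0>0$ and $3D(1-p\|q)\ge4B(1/2)$, it has a sharp threshold at*

$$c=\frac{3}{-2\log\big(1-w_0+2w_0\sqrt{p(1-p)}\big)}.$$

At $\rho_0=0$, concavity gives $4B(1/2)\le2D_0<3D_0$. By continuity, the condition in Corollary 3 holds for every $p$ on an interval of positive values of $\rho_0$. For example, suppose that $p=0.1$ and that the blocks cover half of the matrix. Then $3D(0.9\|0.5)\approx1.10$ and $4B(1/2)\approx0.89$, so the threshold is $l\approx6.72\log n$.

Sharp constants for a single structure are due to Butucea, Ingster and Suslina [4] for a Gaussian submatrix, and to Hajek, Wu and Xu [10] for a hidden community. The value $2/D_0$ for $m=1$ is the bipartite form of the threshold in [10], and we claim no novelty for it. More recent work treats one planted copy of a given graph [11] and finer asymptotics for one planted independent set [5]. The principal case of Theorem 3 is $\gamma>1$, where each line belongs to polynomially many blocks.

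Our estimator follows the pattern of rough recovery and then voting used in [10]. The idea of setting aside observations explained by other blocks is familiar from group testing [2].

**Definition:** The *score* of a segment of $C_t$ is the number of ones minus the number of zeros of $\mathbf Y$, among those cells of the segment that lie in no other member of $\mathcal F$.

**Lemma 5** *Assume (1).*

*(a) If $c>c_0$ and $K_1$ is fixed, then whp, in every member of $\mathcal F$, each inner segment outscores each parallel outer segment by more than $K_1$.*

*(b) If $c<c_0$ and $\gamma>0$, then whp some member of $\mathcal F$ has an outer row segment that outscores one of its inner row segments.*

**Proof of Theorem 3:** (a) Choose $(1-p+q)/2<\tau_0<\tau_1<1-p$ with $cD(\tau_0\|q)>2$. Then choose $0<\eta<\min\{1/10,(\tau_1-\tau_0)/4\}$ with $(1-2\eta)cD(\tau_0\|q)>2$. Define doubtful segments as in Lemma 3. Put $\epsilon=\min\{1,cD(\tau_1\|1-p)\}$ and fix an integer $J>3/\epsilon$. We claim that whp the members of $\mathcal F$ have the following properties.

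(i) No block has two doubtful outer segments.

(ii) No block has $J$ doubtful inner segments.

(iii) No segment of a block meets doubtful segments of $J$ different other blocks.

By Lemma 3, (i) fails with probability at most $m(2n)^2n^{-2cD(\tau_0\|q)+o(1)}$, and (ii) fails with probability at most $m(2l)^Jn^{-J\epsilon+o(1)}$. Both tend to zero.

For (iii), condition on one block and fix one of its segments. In expectation, this segment meets at most $2\rho l$ inner segments and at most $2\rho n$ outer segments of the other blocks. The blocks are independent, and we may ignore configurations in which two share five lines. Lemma 3 then bounds the expected number of violations by

$$2nm\cdot n^{o(1)}\big(2\rho l\,n^{-\epsilon}+2\rho n\cdot n^{-2}\big)^J=o(1).$$

This proves the claim. The estimator has three steps.

*Step 1.* List the square $\tau_0$-AFIs of side $k=\lceil(1-\eta)l\rceil$. Each $C_t$ contains one: by (ii) we can choose $k$ rows and $k$ columns of $C_t$ that are not doubtful, and each keeps at least $(\tau_1-\eta)l\ge\tau_0k$ ones.

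By Lemma 2, each listed AFI shares all but at most $\eta l$ of its lines with one block. Two AFIs attached to the same block share at least $(2-6\eta)l>l$ lines. Two attached to different blocks share at most $2\eta l+4<l$ lines. We can therefore sort the list into $m$ classes, and select one AFI $S'_t\times T'_t$ for each block $C_t=S_t\times T_t$.

*Step 2.* Let $\tilde S_t$ be the set of rows with at least $(\tau_0+\tau_1)l/2$ ones in the columns $T'_t$. Define $\tilde T_t$ symmetrically, and put $\tilde C_t=\tilde S_t\times\tilde T_t$.

The numbers of ones of a row in $T'_t$ and in $T_t$ differ by at most $2\eta l$, and likewise for columns. Thus only lines with doubtful segments can be misclassified, and each block has at most $J$ of these. By (i), a block cannot gain both a false row and a false column. Hence $\tilde C_t\triangle C_t$ lies in the union of the doubtful segments of $C_t$.

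*Step 3.* Compute the scores of all segments, with the sets $\tilde C_1,\dots,\tilde C_m$ in place of the true blocks. For each $t$, return the $l$ rows and the $l$ columns with the highest scores.

Replacing $C_t$ by $\tilde C_t$ changes a score by at most $J$. Segments of different blocks share at most four cells. So by (i)–(iii), replacing the other blocks changes the score by at most $4J^2$. Lemma 5(a), with $K_1=2J+8J^2$, shows that the output is $\mathcal F$ whp.

(b) If $c<2/D_0$, apply Theorem 2(b). Otherwise $2/D_0\le c<c_0$, which forces $\gamma>0$. Take the block given by Lemma 5(b), and replace the inner row by the outer row. The new block is not already in $\mathcal F$, because members share at most four lines. The Hamming distance from the union to $\mathbf Y$ falls by the difference of the two scores. Thus maximum likelihood fails whp, and $P^*\to0$. ∎

## 5 Conclusion

Exact recovery from noisy binary data does not require an isolated block. The AFI criterion recovers families of order $n^2/\log^2 n$ overlapping blocks. The limits of all estimators are determined sharply when $l/\log n\to\infty$, and for logarithmic $l$ under the conditions of Corollary 3. For the remaining finite values of $\rho_0$, our bounds determine the critical side length only up to a constant factor. The exponent $1/20$ has not been optimized. The estimators, like that of [13], rely on exhaustive search.

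## 6 Appendix

**Proof of Lemma 1:** We may assume that $m'\ge1$.

(a) A block meets $W$ with probability $\pi\le|W|l^2/n^2\le1/2$. Given the number $j$ of traces, their law is the same in both models. The ratio of the probabilities of $j$ is

$$\frac{P(\mathrm{Bin}(m',\pi)=j)}{P(\mathrm{Poi}(m'\pi)=j)}=\frac{P(\mathrm{Poi}(m'(1-\pi))=m'-j)}{P(\mathrm{Poi}(m')=m')}\le\frac{e\sqrt{m'}}{\sqrt{m'(1-\pi)}}<4. \tag{4}$$

(b) Independence follows from Poisson thinning, and $\rho'=m'(l/n)^2(1-O(l^2/n))$. Suppose $W$ has at most $Al$ lines. The expected number of fragments of excess $j$ is at most $m(Al^2/n)^{j+2}$. Therefore

$$\log En^{\kappa\omega}\le\sum_{j\ge1}m(Al^2/n)^{j+2}n^{\kappa j}=O(\rho\, l^4n^{\kappa-1})=o(1).$$

(c) Write $\Pi=(1-w)^{|V|}w^{|U\setminus V|}$, and work first in the Poisson model. With probability $1-o(1)$ there are no fragments. Independently, the singles give the required pattern with probability $(1+o(1))\Pi$. This proves the lower bound.

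Given any fragments, the singles must avoid $U\setminus V$, and by (2) they must cover all but at most $8\omega$ cells of $V$. The conditional probability is at most $(1+o(1))\Pi e^{O(\omega)}$. Part (b) now gives the upper bound.

Finally, $m'\pi=O(\log n)$. In both models, having more than $\log^2n$ traces is therefore less likely than any fixed negative power of $n$, whereas $\Pi\ge n^{-O(1)}$. For $j\le\log^2n$, the ratio in (4) is $\exp\{O(j^2/m'+j\pi+m'\pi^2)\}=1+o(1)$. ∎

**Proof of Lemma 2:** We may assume that $\eta<c_1/(2c)$. We take union bounds over the at most $n^{2k}$ square windows of side $k$. By Lemma 1(a), each may be treated in the Poisson model. Let $A$ be a large integer. Since $P(\omega\ge3k)\le2n^{-9k/4}$, we may assume that $\omega<3k$ for all windows with $c_1\log n\le k\le Al$.

By averaging, an AFI of side at least $Al$ contains a window of side $k=Al$ with a fraction at least $\tau$ of ones. By (2), fragments cover at most a fraction $2/A$ of this window. For $A$ large, its conditional expected density is at most $(\tau+q)/2$. Hoeffding's inequality bounds the probability of density at least $\tau$ by $\exp\{-k^2(\tau-q)^2/2\}\le n^{-3k}$. So whp there is no such AFI.

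Now let $c_1\log n\le k\le Al$. We will choose $\zeta>0$ small, and then $\epsilon>0$ and $1-\kappa>0$ much smaller. Call a fragment *large* if its excess is at least $\epsilon l$. There are at most $3A/\epsilon$ large fragments, and by (2) the others cover at most $\epsilon kl$ cells. Let $f$ be the number of lines of the window that meet no large fragment. Then $\omega\ge2k-f-6A/\epsilon$. By Lemma 1(b), for $x\ge0$,

$$n^{2k}P(f\le x,\ \omega<3k)\le\exp\{x\log n+O((1-\kappa)l^2)+o(l^2)\}. \tag{5}$$

The constants multiplying $l^2$, here and below, do not depend on $\zeta$, $\epsilon$ or $\kappa$.

*Case 1: $f\ge\zeta l$.* At least $f/2$ of these lines are parallel. By (3), they all meet the AFI condition with conditional probability at most

$$\exp\{-fkD(\tau\|q)/2+O(\epsilon l^2)+o(l^2)\}.$$

Multiply this by (5) with $x=f$, and use $c_1D(\tau\|q)/2>1$. The product is $e^{-\Omega(l^2)}$ when $\epsilon$ and $1-\kappa$ are small relative to $\zeta$.

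*Case 2: $f<\zeta l$.* We may assume that any two fragments share at most four lines. Call a fragment *wide* if it has more than $k/2+2$ columns, and *tall* if it has more than $k/2+2$ rows. There is at most one of each kind.

Suppose that more than $\eta l/2$ rows meet no wide fragment. Only a bounded number of rows meet two large fragments. Each of the other rows under consideration has at most $k/2+2$ cells in large fragments. Put $g=\tau-(1-p+q)/2>0$. The conditional expected density of these rows is at most

$$\tau-g+2\epsilon/\eta+o(1)\le\tau-g/2.$$

By Hoeffding's inequality, they meet the AFI condition with probability at most $\exp\{-g^2\eta kl/4\}$. Multiplied by (5) with $x=\zeta l$, this is $e^{-\Omega(l^2)}$ when $\zeta$ and $1-\kappa$ are small. The same argument applies to columns and tall fragments.

Sum these bounds over $k$ and $f$. Whp every AFI under consideration has a wide fragment with at least $k-\eta l/2$ rows, and a tall fragment with at least $k-\eta l/2$ columns. The wide fragment is then also tall, so the two coincide. ∎

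**Proof of Lemma 3:** From each segment, delete the cells that lie in another of the chosen segments or in a conditioned block other than its own. This removes $O(1)$ cells. The remaining entries of the inner segments are independent Bernoulli($1-p$) variables, so Chernoff's bound applies to them.

For the outer segments, use the Poisson model in the window that they span. By (2), fragments cover at most $2\omega$ cells of each. Given the fragments, (3) yields the stated bound multiplied by $e^{O(\omega)}$. This factor has bounded expectation by Lemma 1(b). ∎

**Proof of Lemma 4:** The hypothesis gives $\rho\le\log l\le\log n$, so Lemma 1 applies. We work in the Poisson model, where each cell is free of singles with probability at least $w$, independently.

First consider (R1) when $d(C,\mathcal F)>l$. Every fragment in the window $C$ then has excess at most $l$. We have $\omega<3l$ except with probability $2n^{-9l/4}$. In that case (2) leaves at least $l^2/5$ cells outside the fragments. At least $wl^2/10$ of them are uncovered, except with probability $e^{-wl^2/40}\le n^{-8l}$. Since $d(C,\mathcal F)\le2l$, a union bound over at most $n^{2l}$ blocks finishes this case.

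Next condition on $C_t$, and let $d(C,C_t)=a$ with $1\le a\le l$. Then $|C\setminus C_t|\ge al-a^2/4\ge3al/4$. The fragments of the other blocks have $\omega<3a/2+3$ except with probability $2n^{-9a/8-9/4}$. In that case they cover at most $9a^2/16+14a$ cells by (2), which leaves at least $al/10$ cells of $C\setminus C_t$. At least $wal/20$ of these are uncovered, except with probability $e^{-wal/80}\le n^{-4a}$. Now (R1) follows from

$$\sum_{a\ge1}m(2nl)^a\big(2n^{-9a/8-9/4}+n^{-4a}\big)=o(1).$$

For (R2), condition on $C_t$ and take an inner segment as the window. Except with probability $2n^{-3}$ we have $\omega\le3$, so that fragments cover at most six cells. A cell has $3\rho+6$ or more singles with probability at most

$$e^{(e-1)\rho-3\rho-6}\le w/400.$$

There are $wl/50$ or more such cells with probability at most $(e/8)^{wl/50}\le n^{-3}$. For large $n$ we have $wl/50+6\le wl/40$. A union bound over the $2ml\le2n^2$ inner segments completes the proof. ∎

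**Proof of Lemma 5:** (a) Choose $0<\theta\le1/2$ with $cB(\theta)>\theta+\gamma(1-\theta)$, and put $\lambda=\log((1-p)/p)$. Condition on $C_t$. Let $R$ and $R'$ be the scores of an inner segment and a parallel outer segment.

In the Poisson model, each cell outside the fragments contributes a factor $e^{-B(\theta)+o(1)}$ to the conditional expectation of $e^{-\theta\lambda R}$ or of $e^{(1-\theta)\lambda R'}$. The at most $4\omega$ cells in fragments each contribute a factor one. By Lemma 1 and Markov's inequality, for every integer $x$,

$$P(R=x)\le e^{\theta\lambda x}\,n^{-cB(\theta)+o(1)},$$

$$P(R=x,\ \text{some parallel outer score is at least }x-K_1)\le e^{-(1-2\theta)\lambda x}\,n^{1-2cB(\theta)+o(1)}.$$

Both bounds apply to the second event. As in Gallager's random coding argument [8], take their geometric mean, with weights $1-s$ and $s=\theta/(1-\theta)$. The dependence on $x$ cancels, leaving

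$$n^{(\theta-cB(\theta))/(1-\theta)+o(1)}.$$

The limiting exponent is less than $-\gamma$. Sum over the $2l+1$ values of $x$ and the $2ml$ inner segments.

(b) Label a cell of a segment $*$ if it lies in another block, and by its entry in $\mathbf Y$ otherwise. On the labels $(*,1,0)$, define the distributions

$$\mu_1=(1-w_0,\ w_0(1-p),\ w_0p),\qquad \mu_0=(1-w_0,\ w_0p,\ w_0(1-p)).$$

Let $\nu_\theta\propto\mu_1^{1-\theta}\mu_0^{\theta}$. Let $f(\theta)$ and $g(\theta)$ be $c$ times the relative entropy of $\nu_\theta$ with respect to $\mu_1$ and $\mu_0$, respectively. Since $c<c_0$,

$$(1-\theta)f(\theta)+\theta g(\theta)=cB(\theta)<\theta+\gamma(1-\theta)\qquad(0<\theta\le1/2).$$

If $g(1/2)\ge1$, take $\theta=1/2$. Otherwise, if $g(0)\le1$, take $\theta=0$, for which $f=0$. In the remaining case take $\theta\in(0,1/2)$ with $g(\theta)=1$. In each case

$$f<\gamma\qquad\text{and}\qquad f+g<1+\gamma. \tag{6}$$

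Choose integers $(l_*,l_1,l_0)=l\nu_\theta+O(1)$ with sum $l$, taking $l_*=0$ if $\rho_0=0$. Let $N$ count the pairs $(t,i)$, with $i\notin S_t$, that satisfy two conditions:

- the first inner row segment of $C_t$ has label counts $(l_*,l_1,l_0)$;
- the segment $\{i\}\times T_t$ has label counts $(l_*,l_1+1,l_0-1)$.

It suffices to show that $N>0$ whp.

Let $a$ and $b$ be the multinomial probabilities of these counts under $\mu_1$ and $\mu_0$, respectively, with $w$ in place of $w_0$. By Stirling's formula, $a=n^{-f+o(1)}$ and $b=n^{-g+o(1)}$. Lemma 1(c) gives $EN\sim mnab$. By (6), both $EN$ and $ma$ tend to infinity.

By Lemma 1(c) again, the terms of $EN^2$ with a common block contribute at most

$$EN+(1+o(1))mn^2ab^2=o((EN)^2).$$

For terms with different blocks, condition on both blocks. If their column sets are disjoint, the four segments are disjoint and neither block meets the segments of the other. The joint probability is then $(1+o(1))a^2b^2$.

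The two blocks share $h\ge1$ columns with probability at most $(l^2/n)^h$. In that case, discard the shared columns and apply Lemma 1(c) to the remaining cells. Each shortened string of labels must extend to a string with the prescribed counts. Every label used has probability bounded away from zero, so the joint probability is at most $K_2^h a^2b^2$ for a constant $K_2$.

Since $\sum_{h\ge1}(K_2l^2/n)^h=o(1)$, we obtain $EN^2=(1+o(1))(EN)^2$. Chebyshev's inequality completes the proof. ∎
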